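\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dB}{\overleftarrow{dB}}

\begin{document}

\begin{center}
{\large\bf Non-degenerate noise cannot replace monotonicity in\\ forward-backward doubly stochastic differential equations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
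Al-Hussein, Ninouh and Gherbal solve McKean-Vlasov forward-backward doubly stochastic differential equations (FBDSDEs) under a monotonicity condition. For classical forward-backward equations with bounded Lipschitz coefficients, non-degenerate noise gives existence without monotonicity. We show that this alternative fails for FBDSDEs, even without mean-field terms. On every time horizon we construct a system in $\R^{23}$, with bounded smooth deterministic coefficients and additive noises $dW$ and $\varepsilon\,\dB$, which has exactly one solution for $\varepsilon=0$ and no solution for any $\varepsilon\in(0,1]$. Its drifts depend on $(t,y,Y,Z)$. If the backward noise has rank one, drifts depending only on $(t,y,Y)$ suffice. A variant has a continuum of solutions with different laws. As an application, we obtain a control problem with additive noise and a smooth running cost, uniformly convex in the control, which has no optimal control.
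\end{abstract}

\textbf{MSC 2020:} 60H10, 93E20.

\textbf{Keywords:} Counterexample, forward-backward doubly SDEs, monotonicity condition, non-degenerate noise, nonexistence, nonuniqueness, optimal control.

\section{Introduction}

Backward doubly stochastic differential equations go back to Pardoux and Peng \cite{PP}. Peng and Shi \cite{PS} coupled such an equation with its forward counterpart, and solved the resulting forward-backward doubly stochastic differential equation (FBDSDE) by continuation. Song and Wang \cite{SW} treated mean-field FBDSDEs in finite dimensions. Al-Hussein, Ninouh and Gherbal \cite{ANG} established existence and uniqueness for McKean-Vlasov FBDSDEs in Hilbert spaces. All these results on coupled systems assume a monotonicity condition, called $(\mathbf A_2)$ in \cite{ANG}.

For classical forward-backward equations (FBSDEs), monotonicity \cite{HP,PW} is one of two standard routes to global solvability. The other is non-degeneracy of the forward noise, and it starts with Ma, Protter and Yong \cite{MPY}. Suppose that the drifts and the terminal function are deterministic, bounded and Lipschitz, and that the forward diffusion matrix is the identity. Then the FBSDE has exactly one solution on every time interval, by Delarue \cite[Theorem 2.6]{D}; see also \cite[Lemma 1]{CD}. The drifts may depend on $Z$. Carmona and Delarue \cite[Theorem 1]{CD} showed that existence persists when the coefficients also depend, in a Lipschitz way, on the joint law of the forward and backward states.

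The role of $(\mathbf A_2)$ is illustrated in \cite[Example 3.8]{ANG} by a system with two solutions. That system is linear and has zero forward diffusion coefficient. Its nonuniqueness comes from the ordinary differential equation for the means, as in \cite[Section 2.6]{CD}. It therefore leaves two questions open. Can non-degenerate noise and bounded coefficients replace $(\mathbf A_2)$ in the existence theorem? Can they replace it in the uniqueness theorem when there is no mean-field term?

Our first objective is to answer both questions in the negative. We consider
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
dy_t=f(t,y_t,Y_t,Z_t)\,dt+dW_t-z_t\,\dB_t,\smallskip\\
dY_t=F(t,y_t,Y_t,Z_t)\,dt+\varepsilon G\,\dB_t+Z_t\,dW_t,\smallskip\\
y_0=x,\quad Y_T=h(y_T)
\end{array}\right.
\end{equation}
in $\R^d$, $d\ge23$, with bounded smooth deterministic $f,F,h$. Either $G$ is the identity, or $G$ has rank one and $f,F$ do not depend on $Z$. For $\varepsilon=0$ these data satisfy the hypotheses of Delarue's theorem. We choose them so that (\ref{sys}) has no solution for any $\varepsilon\in(0,1]$ and any $x$. Another choice gives a continuum of solutions. Our second objective is to deduce that an arbitrarily small backward noise can destroy the existence of an optimal control.

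The construction uses a feature of FBDSDEs that FBSDEs lack. The forward state $y_t$ may depend on the future of $B$, and this dependence has been averaged out by time $T$. Comparing $y_t$ with a backward prediction of $e^{iy_T}$ therefore cancels the forward noise exactly. This reduces (\ref{sys}) to a fixed point equation on the Wiener space of $B$. We show that every nonzero forcing of this equation, however small, produces a response of fixed size. We then add a feedback that switches the forcing on precisely when the response is too small.

Several ideas are borrowed. Feeding back a deficit of norm is the device of Kakutani's map without fixed points \cite{K}. Our feedback is ordered along a continuum of levels, so that the contradiction takes the form of Yablo's paradox \cite{Y}. The large response to a small forcing is akin to the zero-noise limits of Bafico and Baldi \cite{BB}. The classical example of an equation with bounded drift, additive noise and no adapted solution is Tsirelson's \cite{Ts}, where the drift is discontinuous and path-dependent.

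Section~\ref{s2} fixes the notation and the class of equations. Section~\ref{s3} proves the nonexistence and nonuniqueness theorems and ends with a low-dimensional example. Section~\ref{s4} contains the application to control.

\section{Notation and Formulation of the Problem}\label{s2}

Let $W$ and $B$ be independent $d$-dimensional Brownian motions on $[0,T]$. Coordinates are numbered $0,\dots,d-1$, and all $\sigma$-algebras are completed. Let $\cF^W_t$ be generated by $W$ on $[0,t]$, and $\cF^B_{t,T}$ by the increments of $B$ on $[t,T]$. Put
\[
\cF_t=\cF^W_t\vee\cF^B_{t,T},\qquad \cG_t=\cF^W_t\vee\cF^B_{0,T}.
\]
We write $\mathfrak M^2$ for the measurable processes $X$ such that $X_t$ is $\cF_t$-measurable for each $t$ and $\E\int_0^T|X_t|^2dt<\infty$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$. The class $C_b^\infty$ consists of the smooth functions that are bounded together with each of their derivatives. We use the notion of solution of \cite{ANG}.

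\begin{definition}
A \emph{solution} of (\ref{sys}) is a quadruple $(y,Y,z,Z)\in\mathfrak M^2$ such that, for each $t$, the forward equation integrated over $[0,t]$ and the backward equation integrated over $[t,T]$ hold almost surely. The integral $\dB$ is a backward It\^o integral.
\end{definition}

We work under either of the following assumptions. In both, $f,F,h$ are deterministic and belong to $C_b^\infty$.

\medskip
$(\mathbf B_1)$ (\textbf{Drifts free of $Z$}) $G=\mathrm{diag}(1,0,\dots,0)$, and $f,F$ depend only on $(t,y,Y)$.

\smallskip
$(\mathbf B_2)$ (\textbf{Two non-degenerate noises}) $G$ is the identity matrix.

\begin{remark}
Each assumption implies the Lipschitz condition $(\mathbf A_1)$ of \cite{ANG}, with any $\gamma\in(0,1/2)$, and the integrability condition $(\mathbf A_3)$. Thus monotonicity is the only hypothesis of \cite[Theorems 3.1 and 3.3]{ANG} that we drop.
\end{remark}

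We shall use the projections
\[
P_t=\E[\,\cdot\mid\cG_t],\qquad Q_t=\E[\,\cdot\mid\cF^W_T\vee\cF^B_{t,T}].
\]
The first integrates out the increments of $W$ after $t$, and the second those of $B$ before $t$. By independence they all commute. Every square integrable function $\xi$ of $(W,B)$ has a backward martingale representation. We denote its integrand by $\nabla_s\xi$, so that
\begin{equation}\label{rep}
Q_t\xi=Q_T\xi+\int_t^T\nabla_s\xi\,\dB_s,\qquad 0\le t\le T.
\end{equation}

\begin{proposition}\label{lin}
Replace $f$, $F$ and $h(y_T)$ in (\ref{sys}) by given $a,b\in\mathfrak M^2$ and $\xi\in L^2(\cF_T)$. Then there is exactly one solution, and
\[
y_t=x+W_t+Q_t\int_0^ta_s\,ds,\qquad
Y_t=\varepsilon G(B_t-B_T)+P_t\Big[\xi-\int_t^Tb_s\,ds\Big].
\]
\end{proposition}

\begin{proof}
The backward equation is uniquely solvable by \cite[Section 1]{PP}. The forward equation becomes a backward one when time is reversed. The formulas follow by applying $Q_t$ and $P_t$, respectively, to the two integral equations.
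\end{proof}

\section{Nonexistence and Nonuniqueness Theorems}\label{s3}

\subsection{Nonexistence of Solutions}

\begin{theorem}\label{main}
Let $T>0$ and $d\ge23$, and choose one of $(\mathbf B_1)$, $(\mathbf B_2)$. There are coefficients $f_\eta,F,h$, with $\eta\in[0,1]$, which satisfy the chosen assumption, do not depend on $\varepsilon$, and are $C_b^\infty$ jointly in $\eta$ and the other variables, such that the following holds. For every $x\in\R^d$ and $(\varepsilon,\eta)\in[0,1]^2$, system (\ref{sys}) with $f=f_\eta$ has
\begin{enumerate}
\item[(i)] no solution if $\eta=0$ and $\varepsilon>0$;
\item[(ii)] exactly one solution if $\eta>0$ or $\varepsilon=0$.
\end{enumerate}
\end{theorem}

Brownian scaling of $(t,y,Y)$ changes the horizon and preserves both assumptions, so we take $T=6$. The proof has three steps. We study a fixed point equation, define the coefficients, and show that (\ref{sys}) is equivalent to that equation.

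Fix the following functions in $C_b^\infty(\R)$.
\begin{itemize}
\item $w$ is positive on $(0,1)$, vanishes elsewhere, and has integral $1$.
\item $\psi$ is odd, $0\le\psi'\le1$, $|\psi|\le\frac12$, and $\psi(u)=u$ for $|u|\le\frac14$.
\item $\kappa(u)=\frac14e^{-1/u}$ for $u>0$, and $\kappa(u)=0$ for $u\le0$. It is $1$-Lipschitz.
\item $\ell$ is supported in $(4,5)$, rises monotonically from $0$ to $1$, and then falls monotonically to $0$. With $s_*=9/2$, it satisfies
\begin{equation}\label{ell}
(s-s_*)^2\le1-\ell(s)\le K(s-s_*)^2,\qquad 4\le s\le5.
\end{equation}
\end{itemize}
Here and below $K$ denotes positive constants that depend only on the fixed functions, and not on $\varepsilon$ or $\eta$.

\medskip
\textbf{Step 1: A fixed point equation.}
Define
\begin{equation}\label{L}
\cL\xi=\int_4^5\ell'(t)\,Q_t\xi\,dt=\int_4^5\ell(s)\,\nabla_s\xi\,\dB_s .
\end{equation}
The two expressions agree by (\ref{rep}) and the stochastic Fubini theorem. The first shows that $|\cL\xi|\le2$ when $|\xi|\le1$. It also shows that $\cL$ is self-adjoint and commutes with multiplication by bounded $\cF^B_{5,6}$-measurable variables. The second gives $\|\cL\xi\|\le\|\xi\|$. Since $\ell<1$ almost everywhere, it even gives
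\begin{equation}\label{strict}
\|\cL\xi\|<\|\xi\|\qquad\text{for }\xi\ne0.
\end{equation}

Put $\beta_t=B^0_t-B^0_6$ and $\sigma=\tanh$, and define
\[
\zeta=Q_1\int_0^1w(t)\,\sigma(\varepsilon\beta_t)\,dt,\qquad
\mathcal V=\{V\in L^2(\cF^B_{0,6}):|V|\le2\}.
\]
The next lemma says that the response to the forcing $\mu\zeta$ does not tend to zero with $\mu$.

\begin{lemma}\label{gap}
There is $c\in(0,1]$, independent of $\varepsilon\in(0,1]$, with the following property. Let $\mu$ be $\cF^B_{5,6}$-measurable with values in $[0,1]$, and let $V\in\mathcal V$ satisfy $V=\cL(\psi(V)+\mu\zeta)$. Then
\[
V=0\ \text{ on }\{\mu=0\},\qquad \E[V^2\mid\cF^B_{5,6}]\ge c\ \text{ on }\{\mu>0\}.
\]
\end{lemma}

\begin{proof}
The operator $\cL$ acts only on the increments of $B$ before time $5$. By Fubini's theorem we may freeze the later increments. Then $\mu$ and $\beta_5$ are numbers, and the expectations in this proof are taken over the remaining increments. If $\mu=0$, then (\ref{strict}) and $|\psi(V)|\le|V|$ give $V=0$.

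Let $\mu>0$, and put
\[
a=\mu\varepsilon\sigma'(\varepsilon\beta_5)\in(0,1],\qquad \delta=a^{2/3}.
\]
For all real $b,u$ we have
\begin{equation}\label{loglip}
e^{-2|u|}\le\sigma'(b+u)/\sigma'(b)\le e^{2|u|}.
\end{equation}
For $s\in[4,5]$, the Clark--Ocone formula gives $|\nabla_s\zeta|=\varepsilon\int_0^1w(t)Q_s\sigma'(\varepsilon\beta_t)\,dt$. Since $\beta_t-\beta_5$ is centered Gaussian with variance at most $5$, (\ref{loglip}) yields
\begin{equation}\label{size}
a/K\le\|\mu\nabla_s\zeta\|\le Ka,\qquad 4\le s\le5.
\end{equation}

Write $S=\psi(V)$ and $N=V-S$. The equation becomes
\begin{equation}\label{SN}
(I-\cL)S+N=\mu\cL\zeta .
\end{equation}
Where $N\neq0$, the variables $N$ and $S$ have the same sign and $|S|\ge\frac14$. Hence $NS\ge\frac14|N|$. By (\ref{ell}) and (\ref{L}),
\[
\langle S,(I-\cL)S\rangle\ge\mathsf e:=\int_4^5(s-s_*)^2\|\nabla_sS\|^2ds .
\]
Take the inner product of (\ref{SN}) with $S$. Apply the Cauchy--Schwarz inequality separately on $\{|s-s_*|\le\delta\}$ and on its complement. This gives
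\[
\mathsf e+\tfrac14\E|N|\le Ka\int_4^5\|\nabla_sS\|\,ds
\le Ka\Big(\sqrt{2\delta}\,\|S\|+\sqrt{2\mathsf e/\delta}\Big)
\le K\delta^2+K\delta\sqrt{\mathsf e}.
\]
By Young's inequality,
\begin{equation}\label{N}
\E|N|\le K\delta^2 .
\end{equation}

We next test the equation near $s_*$. For $0<r\le\frac12$, let $\Delta=\beta_{s_*-r}-\beta_{s_*}$ and $\Xi=\operatorname{sign}\Delta$. For $t\le1$ we can write $\beta_t=\beta_5+\Delta+\Delta'_t$, where $\Delta_t'$ is independent of $\Delta$ and centered Gaussian with variance at most $5$. The symmetry of $\Delta$ and (\ref{loglip}) give
\[
\langle\Xi,\mu\zeta\rangle\ge a\int_0^1w(t)\,\E\big[|\Delta|\,e^{-2|\Delta|-2|\Delta'_t|}\big]dt\ge a\sqrt r/K .
\]
On the other hand, (\ref{SN}) implies
\[
\langle\Xi,\mu\zeta\rangle=\langle(I-\cL)\Xi,\,S+\mu\zeta\rangle+\langle\Xi,N\rangle .
\]
The variable $\Xi$ is centered and depends only on the increments in $[s_*-r,s_*]$. So $(I-\cL)\Xi$ is a stochastic integral over that interval, and its norm is at most $Kr^2$ by (\ref{ell}). Using (\ref{size}) and (\ref{N}), we find a constant $K_1\ge1$ such that
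\begin{equation}\label{test}
a\sqrt r\le K_1\big(r^2\|S\|+ar^{5/2}+\delta^2\big).
\end{equation}

Let $M=9K_1^2$. If $\delta\le M^{-2}$, take $r=M\delta$ and divide (\ref{test}) by $K_1\delta^2$. We get
\[
3\le M^2\|S\|+M^{5/2}\delta^2+1\le M^2\|S\|+2,
\]
so $\|V\|\ge\|S\|\ge M^{-2}$. If $\delta>M^{-2}$, then $a>M^{-3}$, and (\ref{size}) gives
\[
2\|V\|\ge\|V-\cL S\|=\|\mu\cL\zeta\|\ge M^{-3}/K .
\]
In both cases $\|V\|$ is bounded below by a positive constant.
\end{proof}

We fix this $c$ and define the feedback. Let
\[
\chi=\int_5^6w(t-5)\,\sigma(\varepsilon\beta_t)\,dt,\qquad
\rho=\Big|\int_1^2w(t-1)\,e^{iW^0_t}dt\Big| .
\]
The variable $\chi$ is centered and $\cF^B_{5,6}$-measurable. The variable $\rho$ depends only on the increments of $W^0$ in $[1,2]$, so it is independent of $\cG_1$. Almost surely $|\chi|<1$ and $\rho<1$. Since Wiener measure has full support, for $\varepsilon>0$ we have
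\begin{equation}\label{supp}
\mathbb P(|\chi|>u)>0\quad\text{and}\quad\mathbb P(\rho>u)>0\qquad\text{for all }u<1 .
\end{equation}
For $s,u\in[0,1]$ and $V\in\mathcal V$, put $p(s,u)=s^2(s^2-u^2)$ and
\begin{gather*}
q_V(u)=\E\big[\kappa(p(|\chi|,u))\,(c-V^2)\big],\\
m_V(s)=\E\big[\kappa(-p(s,\rho))\,\kappa(q_V(\rho))\big],\qquad \cM V=m_V(|\chi|).
\end{gather*}
Thus $q_V(u)>0$ means that $V^2$ falls short of $c$, on a weighted average, over $\{|\chi|>u\}$. Also $m_V\ge0$, and for $s>0$,
\begin{equation}\label{yablo}
m_V(s)>0\iff\mathbb P\big(\rho>s,\ q_V(\rho)>0\big)>0 .
\end{equation}

\begin{lemma}\label{fix}
Let $(\varepsilon,\eta)\in[0,1]^2$. The equation
\begin{equation}\label{fp}
V=\cL\big(\psi(V)+\psi(\cM V+\eta)\,\zeta\big),\qquad V\in\mathcal V,
\end{equation}
has no solution if $\eta=0<\varepsilon$, and exactly one solution otherwise.
\end{lemma}

\begin{proof}
If $\varepsilon=0$, then $\zeta=0$, and $V=0$ is the only solution by (\ref{strict}). For $\varepsilon>0$ we apply Lemma~\ref{gap} with $\mu=\psi(\cM V+\eta)$.

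Let $\eta=0$, and suppose that $V$ is a solution.

\emph{Case 1: $m_V>0$ on $(0,1)$.} Then $\mu>0$ on $\{\chi\ne0\}$, so $\E[V^2\mid\cF^B_{5,6}]\ge c$ there. The weight $\kappa(p(|\chi|,u))$ vanishes on $\{\chi=0\}$. Hence $q_V\le0$ and $m_V\equiv0$, a contradiction.

\emph{Case 2: $m_V(s_0)=0$ for some $s_0\in(0,1)$.} By (\ref{yablo}), $m_V=0$ on $[s_0,1]$. So $\mu=0$, and therefore $V=0$, on $\{|\chi|>s_0\}$. By (\ref{supp}), $q_V(u)>0$ for every $u\in(s_0,1)$. Now (\ref{supp}) and (\ref{yablo}) give $m_V(s_0)>0$, again a contradiction.

Let $\eta>0$. For any solution we have $\mu>0$, hence $q_V\le0$ and $\cM V=0$. So $V$ is a fixed point of $v\mapsto\cL(\psi(v)+\psi(\eta)\zeta)$. Conversely, every fixed point of this map has $\cM V=0$ by Lemma~\ref{gap}, and so solves (\ref{fp}). The map sends $\mathcal V$ into itself and is nonexpansive in $L^2$. A nonexpansive self-map of a nonempty bounded closed convex subset of a Hilbert space has a fixed point \cite{Br}. It is unique by (\ref{strict}).
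\end{proof}

If $V$ is $\cG_1$-measurable and $|V|\le2$, we define $q_V$ and $\cM V$ by freezing the path of $W$ on $[0,1]$ and applying the formulas above. For $\lambda>0$, put $\|\xi\|_\lambda=\|e^{\lambda|\chi|}\xi\|$. The feedback at each level involves only higher levels, and this makes it small in the weighted norm.

\begin{lemma}\label{volt}
For such $V,V'$ we have $\|\cM V-\cM V'\|_\lambda\le\lambda^{-1}\|V-V'\|_\lambda$.
\end{lemma}

\begin{proof}
We have $\kappa(p(|\chi|,u))\le2(|\chi|-u)_+$ and $|V^2-V'^2|\le4|V-V'|$. Therefore
\[
|m_V(s)-m_{V'}(s)|\le\tfrac14\sup_{s\le u\le1}|q_V(u)-q_{V'}(u)|
\le2\,Q_6\big[(|\chi|-s)_+|V-V'|\big].
\]
Since $2u_+\le\lambda^{-1}e^{\lambda u}$, the right side is at most $\lambda^{-1}e^{-\lambda s}Q_6[e^{\lambda|\chi|}|V-V'|]$. Multiply by $e^{\lambda s}$, evaluate the resulting bound at $s=|\chi|$, and take $L^2$ norms.
\end{proof}

\textbf{Step 2: The coefficients.}
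We first write the coefficients in terms of $t$, $y$, $Y^0$ and eleven real variables $R^1,\dots,R^{11}$, which we call \emph{registers}. The first three will hold $\chi$, $V$ and $\cM V$. The others are grouped as
\[
C^j=R^{2j+2}+iR^{2j+3},\qquad j=1,\dots,4,
\]
and $C^j$ will hold the prediction of $e^{iy^j_6}$.

Choose compactly supported smooth functions $\tau:\R\to\R$ and $A:\mathbb C\to\R$ such that $\tau(u)=u$ and $A(e^{iu})=u$ for $u\in[-2,2]$. Put
\begin{gather*}
D^j=A\big(e^{(6-t)/2+iy^j}\,\overline{C^j}\big),\qquad j=1,\dots,4,\\
\Gamma=\tau(R^1)^4-|D^2+iD^3|^2,\qquad
\Lambda=\kappa(\Gamma)\big(c-\tau(R^2)^2\big).
\end{gather*}
The forward drifts are
\begin{align*}
\mathsf f^1&=w(t)\big[\psi(R^2)+\psi(R^3+\eta)\,\sigma(Y^0)\big],\\
\mathsf f^2+i\,\mathsf f^3&=w(t-1)\,e^{iy^0}\tau(R^1),\\
\mathsf f^4&=w(t-2)\,\Lambda .
\end{align*}
The drifts and terminal values attached to the registers are
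\begin{gather*}
\mathsf F^1=-w(t-5)\,\sigma(Y^0),\qquad
\mathsf F^2=-\ell'(t)\,D^1,\qquad
\mathsf F^3=-w(t-3)\,\kappa(-\Gamma)\,\kappa(\Lambda-D^4),\\
\mathsf h^{2j+2}+i\,\mathsf h^{2j+3}=e^{iy^j},\qquad j=1,\dots,4 .
\end{gather*}
Every drift and terminal value that is not listed is zero. In particular, $y^0$ and $y^5$ are Brownian motions and $Y^0=\varepsilon\beta$. Let $K_0=\max_k(\sup|\mathsf h^k|+6\sup|\mathsf F^k|)$. It remains to say how the registers are stored.

\medskip
\emph{Under $(\mathbf B_1)$} we set $R^k=Y^k$, $F^k=\mathsf F^k$ and $h^k=\mathsf h^k$ for $1\le k\le11$, and $f_\eta=\mathsf f$.

\smallskip
\emph{Under $(\mathbf B_2)$} every coordinate of $Y$ is noisy, so we read the registers from $Z$. For $1\le k\le11$ let $\mathbf Y^k=Y^{2k-1}+iY^{2k}$. Let $\mathbf Z^k=Z^{2k-1,5}+iZ^{2k,5}$ be its integrand against $dW^5$. Put $\mathcal E_t=e^{iy^5_t+t/2}$, which is a martingale. We give $\mathbf Y^k$ the drift $\mathcal E_t\mathsf F^k$ and the terminal value $\mathcal E_6\mathsf h^k$. We set $f_\eta=\mathsf f$, and in all formulas we substitute
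\[
R^k=\pi\big(-i\,\mathcal E_t^{-1}\mathbf Z^k\big).
\]
Here $\pi:\mathbb C\to\R$ is smooth, has compact support, and satisfies $\pi(u)=u$ on $[-K_0,K_0]$.

\medskip
Because $A$, $\tau$ and $\pi$ have compact support, the coefficients belong to $C_b^\infty$ in both cases. They use at most $23$ coordinates and do not involve $\varepsilon$.

\medskip
\textbf{Step 3: Reduction of the system to (\ref{fp}).}
Let $a\in\mathfrak M^2$ be real with $|a_t|\le w(t)$. The \emph{open system with input $a$} is obtained by replacing $\mathsf f^1$ with $a$. Since $|\mathsf f^1|\le w(t)$, a solution of (\ref{sys}) is the same thing as a solution of an open system along which $a=\mathsf f^1$.

Arrange the unknowns, each with its martingale integrand, in the order
\begin{equation}\label{order}
y^0,\ y^5,\ Y^0,\ y^1,\ C^1,\ R^1,\ R^2,\ y^2,\ y^3,\ C^2,\ C^3,\ y^4,\ C^4,\ R^3 .
\end{equation}
In an open system, the drift and terminal value of each entry depend only on earlier entries. By Proposition~\ref{lin}, every open system therefore has exactly one solution. Along it, define the \emph{content} of the $k$-th register by
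\[
\widetilde R^k_t=P_t\Big[\mathsf h^k(y_6)-\int_t^6\mathsf F^k_s\,ds\Big].
\]
We have $|\widetilde R^k|\le K_0$, and $R^k=\widetilde R^k$ under $(\mathbf B_1)$. To treat $(\mathbf B_2)$, let $\cH_t$ be generated by $B$, by all $W^j$ with $j\ne5$, and by $W^5$ on $[0,t]$. Let $\mathbf U^k$ denote $\mathbf Y^k$ minus its additive backward noise.

\begin{lemma}\label{read}
Assume $(\mathbf B_2)$. Suppose that $\mathsf h^k(y_6)$ and $\mathsf F^k_s$, for a.e.\ $s\geq1$, are $\cH_1$-measurable. Then $\mathbf U^k_t=\mathcal E_t\widetilde R^k_t$ for $t\ge1$, and $R^k_t=\widetilde R^k_t$ for a.e.\ $t\ge1$.
\end{lemma}

\begin{proof}
By Proposition~\ref{lin}, $\mathbf U^k_t=P_t[\mathcal E_6\mathsf h^k(y_6)-\int_t^6\mathcal E_s\mathsf F^k_s\,ds]$. For $t\ge1$, condition first on $\cH_t\supset\cG_t$. This replaces $\mathcal E_6$ and $\mathcal E_s$ by $\mathcal E_t$, which proves the first claim. The process $\widetilde R^k$ does not depend on the increments of $W^5$ after time $1$, so its martingale part has no $dW^5$ component on $[1,6]$. Since $d\mathcal E=i\mathcal E\,dW^5$, the product rule gives $\mathbf Z^k=i\mathcal E\widetilde R^k$ there. This proves the second claim.
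\end{proof}

\begin{lemma}\label{open}
For the open system with input $a$, put $X=Q_1\int_0^1a_t\,dt$ and $V=\cL X$. Then
\[
\widetilde R^2_1=V,\qquad \widetilde R^3_1=\cM V .
\]
Under $(\mathbf B_2)$, every register satisfies the hypothesis of Lemma~\ref{read}.
\end{lemma}

\begin{proof}
Let $(t_1,t_2,t_3,t_4)=(1,2,2,3)$ and $X^j=y^j_{t_j}-x^j-W^j_{t_j}$. The drift of $y^j$ vanishes after $t_j$. Hence $y^j_t=x^j+W^j_t+Q_tX^j$ for $t\ge t_j$. Since $Q_6X^j$ is $\cF^W_{t_j}$-measurable, the content of $C^j$ is
\[
P_te^{iy^j_6}=e^{-(6-t)/2}\exp\big(i(x^j+W^j_t+Q_6X^j)\big),\qquad t\ge t_j .
\]
Suppose that $X^j$ is $\cH_1$-measurable and $|X^j|\le1$. Then $C^j$ equals its content for a.e.\ $t\ge t_j$, and the forward noise cancels:
\begin{equation}\label{cancel}
D^j_t=Q_tX^j-Q_6X^j\qquad\text{for a.e. }t\ge t_j .
\end{equation}

We now follow the order (\ref{order}). Each drift computed below is $\cH_1$-measurable, so each register equals its content on $[1,6]$ when it is used. Identities between processes hold for a.e.\ $t$.

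\begin{enumerate}
\item We have $X^1=X$, which is $\cF_1$-measurable with $|X|\le1$. So (\ref{cancel}) holds for $j=1$.
\item On $[1,5]$, $R^1=\chi$.
\item Since $\int\ell'=0$, we have $-\int_4^5\mathsf F^2_s\,ds=\cL X=V$. This variable is measurable with respect to $\cF^W_1\vee\cF^B_{4,6}$, and $|V|\le2$. Hence $\widetilde R^2_1=V$, and $R^2=V$ on $[1,4]$.
\item We have $X^2+iX^3=\chi\int_1^2w(t-1)e^{iy^0_t}dt$. This variable is fixed by $Q_t$ for $t\le5$. It is annihilated by $Q_6$, because $\E\chi=0$. By (\ref{cancel}), $|D^2+iD^3|=|\chi|\rho$ on $[2,5]$. So $\Gamma=p(|\chi|,\rho)$ there.
\item On $[2,4]$ the process $\Lambda$ equals $\kappa(p(|\chi|,\rho))(c-V^2)$. This variable is bounded by $1$ and fixed by $Q_4$, so it equals $X^4$. By (\ref{cancel}), $\Lambda-D^4=Q_6X^4=q_V(\rho)$ on $[3,4]$.
\item Consequently $\widetilde R^3_1=P_1[\kappa(-p(|\chi|,\rho))\,\kappa(q_V(\rho))]$. This is $\cM V$, because $\rho$ is independent of $\cG_1$.\qedhere
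\end{enumerate}
\end{proof}

A solution might still avoid (\ref{fp}) by randomizing over the increments of $W$ in $[0,1]$. The next lemma excludes this.

\begin{lemma}\label{det}
Keep the notation of Lemma~\ref{open}.
\begin{enumerate}
\item[(i)] If $X$ is $\cG_s$-measurable for some $s\in[0,1]$, then $R^2_t=V$ and $R^3_t=\cM V$ for a.e.\ $t\in[s,1]$.
\item[(ii)] If $a=\mathsf f^1$ along the solution, then $X$ is $\cF^B_{0,6}$-measurable.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\xi^2=V$ and $\xi^3=\cM V$, and let $k\in\{2,3\}$. The backward drifts vanish on $[0,1]$. So, for $t\le1$,
\begin{equation}\label{early}
R^k_t=P_t\xi^k\ \text{ under }(\mathbf B_1),\qquad
\mathbf U^k_t=P_t[\mathcal E_1\xi^k]\ \text{ under }(\mathbf B_2).
\end{equation}

(i) If $X$ is $\cG_s$-measurable, so is $\xi^k$. For $t\in[s,1]$ the right sides in (\ref{early}) are then $\xi^k$ and $\mathcal E_t\xi^k$. In both cases $R^k_t=\xi^k$.

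(ii) The map $s\mapsto P_sX$ is continuous in $L^2$. So there is a smallest $s\in[0,1]$ with $P_sX=X$. Suppose that $s>0$. For $0<r<s$ and $\lambda>0$, put
\[
\mathsf d(\xi)=\|\xi-P_r\xi\|_\lambda .
\]
The weight $e^{\lambda|\chi|}$ is $\cF^B_{5,6}$-measurable. Hence $\mathsf d(\xi)$ is the distance from $\xi$ to $L^2(\cG_r)$ in the norm $\|\cdot\|_\lambda$. This seminorm is not increased by $Q_1$, by $\cL$, by composition with $\psi$, or by multiplication by $\sigma(\varepsilon\beta_t)$. Since $\cM P_rV$ is $\cG_r$-measurable, Lemma~\ref{volt} gives
\begin{equation}\label{d1}
\mathsf d(\xi^2)+\mathsf d(\xi^3)\le(1+\lambda^{-1})\,\mathsf d(X).
\end{equation}

We claim that, with $K$ independent of $r$ and $\lambda$,
\begin{equation}\label{d2}
\int_r^s\mathsf d(R^k_t)\,dt\le K\sqrt{s-r}\;\mathsf d(\xi^k).
\end{equation}
Under $(\mathbf B_1)$ this is immediate from (\ref{early}). Under $(\mathbf B_2)$, let $Z'$ be the $dW^5$ integrand of the martingale $P_t[\mathcal E_1(\xi^k-P_r\xi^k)]$. For $t\in(r,s)$ we have $\mathbf Z^k_t=i\mathcal E_tP_r\xi^k+Z'_t$. As $\pi$ is Lipschitz and fixes $P_r\xi^k$, it follows that $|R^k_t-P_r\xi^k|\le K|Z'_t|$. The It\^o isometry gives $\int_r^s\|Z'_t\|_\lambda^2\,dt\le e\,\mathsf d(\xi^k)^2$, and (\ref{d2}) follows.

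By assumption,
\[
X=Q_1\int_0^1w(t)\big[\psi(R^2_t)+\psi(R^3_t+\eta)\,\sigma(\varepsilon\beta_t)\big]dt .
\]
The integral over $[0,r]$ is $\cG_r$-measurable. Use (\ref{d2}) on $[r,s]$, part (i) on $[s,1]$, and then (\ref{d1}). We obtain
\[
\mathsf d(X)\le(1+\lambda^{-1})\Big(\int_s^1w(t)\,dt+K\sqrt{s-r}\Big)\mathsf d(X).
\]
Since $s>0$, we have $\int_s^1w<1$. For large $\lambda$ and $r$ close to $s$, the factor on the right is less than $1$. Then $P_rX=X$, which contradicts the minimality of $s$. Hence $s=0$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{main}]
Consider a solution of (\ref{sys}), and let $a=\mathsf f^1$ along it. By Lemma~\ref{det}, $V=\cL X$ belongs to $\mathcal V$, and
\begin{equation}\label{input}
a_t=w(t)\big[\psi(V)+\psi(\cM V+\eta)\,\sigma(\varepsilon\beta_t)\big].
\end{equation}
Both $V$ and $\cM V$ are $\cF^B_{4,6}$-measurable. Hence
\begin{equation}\label{X}
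X=\psi(V)+\psi(\cM V+\eta)\,\zeta,
\end{equation}
and $V$ solves (\ref{fp}). Moreover, $V$ determines the input, and therefore the whole solution.

Conversely, let $V$ solve (\ref{fp}). Then $V$ is $\cF^B_{4,6}$-measurable, so (\ref{input}) defines an input in $\mathfrak M^2$. For the corresponding open system, (\ref{X}) holds and $\cL X=V$. Lemma~\ref{det}(i) with $s=0$ shows that $a=\mathsf f^1$ along its solution, which therefore solves (\ref{sys}).

The solutions of (\ref{sys}) are thus in one-to-one correspondence with those of (\ref{fp}). Lemma~\ref{fix} finishes the proof.
\end{proof}

\subsection{Nonuniqueness of Solutions}

\begin{theorem}\label{many}
Let $T>0$ and $d\ge23$, and choose one of $(\mathbf B_1)$, $(\mathbf B_2)$. There are $f,F,h$ satisfying the chosen assumption such that, for every $x\in\R^d$ and $\varepsilon\in[0,1]$, system (\ref{sys}) has a continuum of solutions with pairwise different laws.
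\end{theorem}

\begin{proof}
Again let $T=6$. Use the coefficients of Step 2 with $\eta=0$, $c=1$ and $\kappa\equiv0$. Keep the conditions on $\ell$, except that (\ref{ell}) is replaced by the requirement that $\ell=1$ on an interval $[s_1,s_2]\subset(4,5)$ of positive length.

Step 3 and Lemma~\ref{volt} use neither (\ref{ell}) nor the strict positivity of $\kappa$. So the solutions of (\ref{sys}) again correspond to those of (\ref{fp}), which now reads $V=\cL\psi(V)$. For $0\le\theta\le\frac14$, let
\[
V_\theta=\theta\operatorname{sign}(B^0_{s_2}-B^0_{s_1}).
\]
Then $\psi(V_\theta)=V_\theta$, and $\cL V_\theta=V_\theta$ by (\ref{L}). In the corresponding solution, $y^1_1=x^1+W^1_1+V_\theta$ has variance $1+\theta^2$.
\end{proof}

Only a few coordinates matter in this proof. We close the section by writing them out.

\begin{example}
Take $\ell$ as in the last proof, and let $W$ and $B$ be one-dimensional. For $y,R\in\R$ and $C\in\mathbb C$, consider
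\[
\left\{
\begin{array}{ll}
dy_t=w(t)\psi(R_t)\,dt+dW_t-z_t\,\dB_t, & y_0=x,\smallskip\\
dC_t=Z^C_t\,dW_t, & C_6=e^{iy_6},\smallskip\\
dR_t=-\ell'(t)A\big(e^{(6-t)/2+iy_t}\overline{C_t}\big)dt+Z^R_t\,dW_t,\quad & R_6=0 .
\end{array}\right.
\]
None of the data involves $B$. By Delarue's theorem, there is exactly one solution adapted to $W$. Nevertheless, for every $\theta\in[0,\frac14]$,
\[
y_t=x+W_t+\Big(\int_0^tw\Big)Q_tV_\theta,\qquad
C_t=e^{-(6-t)/2+i(x+W_t)},\qquad
R_t=\int_t^6\ell'(s)\,Q_sV_\theta\,ds
\]
defines a solution of the FBDSDE. For $\theta>0$ it depends on an extraneous noise, like the sunspot equilibria of Cass and Shell \cite{CS}.
\end{example}

\begin{remark}
We have not tried to minimize the dimension. We do not settle the case in which $G$ is invertible, $\varepsilon>0$, and the drifts are also free of $Z$. Nor do we consider solutions that may use randomness beyond $\cF_t$.
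\end{remark}

\section{Application to Stochastic Optimal Control}\label{s4}

The sufficient maximum principle \cite[Theorem 4.3]{ANG} verifies optimality when the Hamiltonian is concave in the state and the control jointly. We show that if concavity holds only in the control, there may be no optimal control to verify, even when the forward noise is non-degenerate.

Take $f_\eta,F,h$ and $G$ from Theorem~\ref{main} under $(\mathbf B_1)$. Let $U\subset\R^d\times\R^d$ be a closed ball that contains the values of $(f_\eta,F)$ for all $\eta\in[0,1]$. Let $\mathcal U_{ad}$ be the set of $U$-valued processes $u=(u^1,u^2)\in\mathfrak M^2$. The state equation is
\begin{equation}\label{state}
\left\{
\begin{array}{l}
dy_t=u^1_t\,dt+dW_t-z_t\,\dB_t,\smallskip\\
dY_t=u^2_t\,dt+\varepsilon G\,\dB_t+Z_t\,dW_t,\smallskip\\
y_0=x,\quad Y_T=h(y_T).
\end{array}\right.
\end{equation}
By Proposition~\ref{lin}, it has exactly one solution for each $u\in\mathcal U_{ad}$. The cost functional is
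\[
J(u)=\E\int_0^T\Big(|u^1_t-f_0(t,y_t,Y_t)|^2+|u^2_t-F(t,y_t,Y_t)|^2\Big)dt .
\]
The control set is compact and convex, and the drift is linear in the control. The running cost is smooth, does not depend on $(z,Z)$, and has Hessian $2I$ in $u$. The Hamiltonian, with the sign convention of \cite{ANG}, is therefore uniformly concave in $u$.

\begin{theorem}
For every $x\in\R^d$ and $\varepsilon\in[0,1]$, we have $\inf_{\mathcal U_{ad}}J=0$. There is exactly one optimal control if $\varepsilon=0$, and there is none if $\varepsilon>0$.
\end{theorem}

\begin{proof}
For $\eta>0$, let $(y,Y,z,Z)$ be the solution given by Theorem~\ref{main}(ii), and put $u^\eta_t=(f_\eta,F)(t,y_t,Y_t)$. This control is admissible, and its state is the same quadruple. Since $f_\eta$ is Lipschitz in $\eta$,
\[
J(u^\eta)\le T\sup|f_\eta-f_0|^2\longrightarrow0\qquad(\eta\to0).
\]
So the infimum is $0$. A control has zero cost exactly when it equals $(f_0,F)$ along its own state. Optimal controls therefore correspond one-to-one to solutions of (\ref{sys}) with $\eta=0$. Theorem~\ref{main} gives both assertions.
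\end{proof}

\begin{thebibliography}{99}
\bibitem{ANG} A. Al-Hussein, A. Ninouh and B. Gherbal, McKean-Vlasov forward-backward doubly stochastic differential equations and applications to stochastic control, arXiv preprint, June 2024.
\bibitem{BB} R. Bafico and P. Baldi, Small random perturbations of Peano phenomena, \emph{Stochastics} 6 (1982), 279--292.
\bibitem{Br} F. E. Browder, Fixed-point theorems for noncompact mappings in Hilbert space, \emph{Proc. Nat. Acad. Sci. USA} 53 (1965), 1272--1276.
\bibitem{CD} R. Carmona and F. Delarue, Mean field forward-backward stochastic differential equations, \emph{Electron. Commun. Probab.} 18 (2013), no.~68. Numbering as in arXiv:1211.4186.
\bibitem{CS} D. Cass and K. Shell, Do sunspots matter?, \emph{J. Polit. Econ.} 91 (1983), 193--227.
\bibitem{D} F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, \emph{Stochastic Process. Appl.} 99 (2002), 209--286.
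\bibitem{HP} Y. Hu and S. Peng, Solution of forward-backward stochastic differential equations, \emph{Probab. Theory Related Fields} 103 (1995), 273--283.
\bibitem{K} S. Kakutani, Topological properties of the unit sphere of a Hilbert space, \emph{Proc. Imp. Acad. Tokyo} 19 (1943), 269--271.
\bibitem{MPY} J. Ma, P. Protter and J. Yong, Solving forward-backward stochastic differential equations explicitly: a four step scheme, \emph{Probab. Theory Related Fields} 98 (1994), 339--359.
\bibitem{PP} E. Pardoux and S. Peng, Backward doubly stochastic differential equations and systems of quasilinear SPDEs, \emph{Probab. Theory Related Fields} 98 (1994), 209--227.
\bibitem{PS} S. Peng and Y. Shi, A type of time-symmetric forward-backward stochastic differential equations, \emph{C. R. Math. Acad. Sci. Paris} 336 (2003), 773--778.
\bibitem{PW} S. Peng and Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999), 825--843.
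\bibitem{SW} J. Song and M. Wang, On mean-field control problems for backward doubly stochastic systems, arXiv:2205.03013, 2022.
\bibitem{Ts} B. S. Tsirelson, An example of a stochastic differential equation that has no strong solution, \emph{Teor. Veroyatnost. i Primenen.} 20 (1975), 427--430.
\bibitem{Y} S. Yablo, Paradox without self-reference, \emph{Analysis} 53 (1993), 251--252.
\end{thebibliography}

\end{document}
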